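# When Is Anchored Image Restoration Stable? A Polyhedral Dichotomy and the Price of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-type preconditioned proximal point (HPPP) method of Zhang, Zhang, and Wang selects one solution of a restoration problem that may have many. We determine when this selection, or any other, depends continuously on the data. For regularizers that sum a seminorm over image patches, a continuous reconstruction exists for all forward operators if and only if the seminorm is polyhedral. In that case the HPPP limit is globally Lipschitz. It is also Lipschitz for plug-and-play restoration with any firmly nonexpansive ReLU denoiser, without contraction, uniqueness, or a symmetric Jacobian. In contrast, no algorithm selects isotropic total variation minimizers continuously when a $3\times3$ hole is inpainted or a singular uniform blur is removed. For these problems the best Lipschitz constant at accuracy $\varepsilon$ has order $\varepsilon^{-1/2}$, and anchoring attains it.

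## 1. Introduction

Variational image restoration recovers an image from data $y$ by solving
$$\min_x\ J_y(x)=\tfrac12\|Ax-y\|^2+g(x),\tag{1.1}$$
where $A$ is a bounded linear operator and $g$ is a convex regularizer, such as total variation (TV) [22]. The optimality condition of (1.1), its primal-dual form, and plug-and-play (PnP) models with firmly nonexpansive denoisers are all inclusions
$$0\in\mathcal A_yu:=\mathcal Bu+A^*(Au-y),\tag{1.2}$$
with $\mathcal B$ maximal monotone and independent of $y$.

Building on Halpern's iteration [12] and on degenerate preconditioning [3], Zhang, Zhang, and Wang [24] solve (1.2) by
$$u^{k+1}=\mu_{k+1}a+(1-\mu_{k+1})\mathcal T_yu^k,\qquad \mathcal T_y=(\mathcal M+\mathcal A_y)^{-1}\mathcal M.\tag{1.3}$$
They prove that $u^k$ tends to the $\mathcal M$-projection of the anchor $a$ onto the solution set. The limit is thus independent of $u^0$, and they propose this uniqueness as a source of stable recovery. For an inverse problem, however, stability means continuity in $y$, which [24] does not analyze. Is the anchored reconstruction continuous in the data? If not, can another algorithm do better?

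Classical theory gives convergence along subsequences [1], which yields continuity where the minimizer is unique. Recent work characterizes when the solution map is locally single-valued and Lipschitz [7, 19]. Without uniqueness, Lipschitz results are known for polyhedral problems [20, 21], including $\ell_1$ regularization [18]. For PnP, firm nonexpansiveness controls $Ax$ [10]. Results about $x$ itself use contractive denoisers [10, 11] or strongly monotone priors [15]. The computational barriers of [2] allow the operator to vary, whereas here it is fixed.

The closest negative results come from approximation theory. Minimizing a norm subject to $Ax=y$ is a metric projection onto $\ker A$, and such projections can lack continuous selections [6, 8, 14]. We borrow from that literature the idea of pushing a minimizer to opposite ends of a segment. To our knowledge, it has not been determined which imaging regularizers allow stable reconstruction in (1.1), or whether isotropic TV does so for standard discrete operators.

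This paper makes three contributions.

1. **A dichotomy.** A local seminorm admits stable reconstruction for all forward operators exactly when it is polyhedral (Theorem 3.1). The positive half holds for every polyhedral monotone operator (Theorem 3.2), and hence for firmly nonexpansive ReLU denoisers.
2. **The price of stability.** We find the exact worst-case Lipschitz constant at each accuracy and show that HPPP attains it (Theorem 3.4). Every nonpolyhedral semialgebraic local seminorm has a single problem that forces this order of growth at all small accuracies (Corollary 3.5).
3. **Standard restoration tasks.** Isotropic TV admits no stable reconstruction for singular uniform blurs or for masks with an isolated $3\times3$ hole. In the continuum, the dichotomy's stable case disappears for TV: every anisotropy fails for some operator.

Section 2 fixes the setting. Section 3 contains the general theory, section 4 the examples, and section 5 the conclusions. Technical lemmas are proved in the appendices.

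## 2. Preliminaries

### 2.1. Preconditioned proximal point

All spaces are real Hilbert spaces. As in [24], $\mathcal M$ is bounded, self-adjoint, and positive semidefinite, and $(\mathcal M+\mathcal A_0)^{-1}$ is everywhere defined and Lipschitz. Write $\|u\|_{\mathcal M}^2=\langle\mathcal Mu,u\rangle$. Since $\mathcal T_yu=(\mathcal M+\mathcal A_0)^{-1}(\mathcal Mu+A^*y)$, there is a constant $C$ with
$$\|\mathcal T_yu-\mathcal T_{y'}u'\|\le C\big(\|u-u'\|_{\mathcal M}+\|y-y'\|\big).\tag{2.1}$$

One example is $\mathcal B=\partial g$ and $\mathcal M=I$. Another, for $g=G\circ K$ and $\tau\tau'\|K\|^2\le1$, is
$$\mathcal B=\begin{pmatrix}0&K^*\\-K&\partial G^*\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}I/\tau&-K^*\\-K&I/\tau'\end{pmatrix},\tag{2.2}$$
with $A$ acting on the first component.

The set $Z(y)=\operatorname{zer}\mathcal A_y=\operatorname{Fix}\mathcal T_y$ is closed and convex. If it is nonempty, the parallelogram law and (2.1) show that $\|u-a\|_{\mathcal M}$ has a unique minimizer $u^*(y,a)$ on it. Put $D(y)=\|a-u^*(y,a)\|_{\mathcal M}$.

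We use two results from [24, §§3.1–3.2], both for $\mu_k=1/(k+1)$ and $Z(y)\ne\emptyset$. First, $u^k\to u^*(y,a)$, so we call this point the *HPPP limit*. Second, if $u^0=a$, then Lieder's bound [16] gives
$$\|u^k-\mathcal T_yu^k\|_{\mathcal M}\le 2D(y)/(k+1).\tag{2.3}$$

An operator on a finite-dimensional space is *polyhedral* if its graph is a finite union of convex polyhedra. A convex function is polyhedral if its epigraph is a polyhedron. Its subdifferential and that of its conjugate are then polyhedral operators.

### 2.2. Local regularizers

Regularizers are convex and lower semicontinuous, with $g\ge0=g(0)$. We call $A$ *admissible* if $J_0$ is coercive. Since $J_y\ge\frac12J_0-\frac12\|y\|^2$, the sets $S(y)=\arg\min J_y$ are then nonempty and locally bounded. A *selection* is any map $R$ with $R(y)\in S(y)$. We write $\operatorname{gap}_y(x)=J_y(x)-\min J_y$.

Discrete images are defined on $\mathbb Z_N^2$ and may have several channels. A *local seminorm* is a regularizer
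$$g(x)=\sum_{p\in\mathbb Z_N^2}\varphi(P_px),\tag{2.4}$$
where $P_p$ extracts the $w\times w$ patch with corner $p$ and $\varphi$ is a seminorm. Anisotropic TV and $\ell_1$ norms of filter responses have polyhedral $\varphi$. Isotropic TV and Hessian–Schatten norms have nonpolyhedral $\varphi$. For seminorms, a positive weight in front of $g$ can be removed by rescaling $x$ and $y$.

### 2.3. Forks

The following notion quantifies a failure of stability.

**Definition 2.1.** Let $A$ be admissible. A datum $y_0$ is a *fork* if there is $c>0$ such that, for every sufficiently small $\delta>0$, there are data $y^\pm$ with $\|y^\pm-y_0\|\le\delta$ and
$$\operatorname{gap}_{y^+}(x^+)\le c\delta^2,\quad \operatorname{gap}_{y^-}(x^-)\le c\delta^2\quad\Longrightarrow\quad\|x^+-x^-\|\ge c.$$

**Lemma 2.2.** *Let $y_0$ be a fork.*

*(i) No selection is continuous at $y_0$.*

*(ii) Fix a ball around $y_0$. For small $\varepsilon$, every map $R$ with $\operatorname{gap}_y(R(y))\le\varepsilon$ on this ball has Lipschitz constant at least $c^{3/2}/(2\sqrt\varepsilon)$.*

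*(iii) In finite dimension, let $\zeta$ be standard Gaussian noise. For every measurable selection $R$, the variance of $R(y_0+\delta\zeta)$ stays bounded away from zero as $\delta\downarrow0$.*

*Proof.* Part (i) is immediate, and (ii) follows by taking $\delta=\sqrt{\varepsilon/c}$.

For (iii), let $x\in S(y)$ and $x'\in S(y')$. Their optimality gives
$$\tfrac12\|A(x'-x)\|^2\le\operatorname{gap}_y(x')\le\langle A(x'-x),y'-y\rangle,$$
so $\operatorname{gap}_y(x')\le2\|y-y'\|^2$. Each of the two events $\|y_0+\delta\zeta-y^\pm\|\le\delta\sqrt{c/2}$ has probability at least some $\pi_0>0$ independent of $\delta$. Outputs on the two events are at least $c$ apart. The variance is therefore at least $\pi_0^2c^2$. ∎

## 3. Stability of HPPP

### 3.1. Stability analysis

**Theorem 3.1.** *Let $g$ be a local seminorm (2.4), with $N\ge4w$. The following are equivalent:*

*(i) $\varphi$ is polyhedral.*

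*(ii) For every $A$, $\mathcal M$, and $a$, the HPPP limit with $\mathcal B=\partial g$ exists for all $y$ and is globally Lipschitz in $y$.*

*(iii) For every admissible $A$, problem (1.1) has a continuous selection.*

*If these conditions fail, then (iii) fails for an orthogonal projection $A$ with one-dimensional kernel. If $\varphi$ is also semialgebraic, this projection can be chosen so that (1.1) has a fork.*

*Proof.* Since $0\in S(0)$, Theorem 3.2 below shows that (i) implies (ii). Taking $\mathcal M=I$ shows that (ii) implies (iii).

Suppose now that $\varphi$ is not polyhedral. We construct the families required by Lemma B.2.

Let $W$ be one patch, and let a prime denote translation by $(2w,0)$. No patch meets both $W$ and $W'$. Let $F$ and $F'$ be the sums of those terms of (2.4) whose patches meet $W$ and $W'$, respectively. Then $F+F'\le g$. On images supported in $W$ we have $F=g$ and $F'=0$, and the symmetric statement holds for $W'$.

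It follows that any images $v_s$ supported in $W$, together with any $\xi_s\in\partial F(v_s)$, satisfy conditions (a) and (b) of Lemma B.2. It remains to arrange condition (c).

The restriction of $g$ to images supported in $W$ is not polyhedral. Indeed, if a sum of convex functions is affine on a convex set, then so is each summand, and one summand here is $\varphi$. Let $X$ be a complement of the null space of this restriction. Then $g|_X$ is a nonpolyhedral norm.

We claim that its unit sphere contains points $v_n\to v_0$ with subgradients $\xi_n\in\partial(g|_X)(v_n)$ such that
$$\langle\xi_n,v_0\rangle<1.\tag{3.1}$$
Otherwise, each unit vector $v$ has a neighborhood in the sphere on which all subgradients take the value $1$ at $v$. Finitely many such neighborhoods, centered at $v^1,\dots,v^r$, cover the sphere. Every functional $\xi$ of dual norm one is a subgradient at some unit vector, so $\max_i\langle\xi,v^i\rangle=1$. The unit ball is then the convex hull of the $v^i$, a contradiction.

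By the Hahn–Banach theorem, $\xi_n$ extends to an element of $\partial F(v_n)$. Along a subsequence, these extensions converge to some $\xi_0\in\partial F(v_0)$. Together with (3.1), this is condition (c), after reindexing by $s=1/n$. Lemma B.2 now contradicts (iii).

Finally, let $\varphi$ be semialgebraic and nonpolyhedral. By definable choice and cell decomposition [9], there is a semialgebraic map $v\mapsto\xi(v)\in\partial F(v)$ on $X$ that is $C^1$ on a dense open set $U$ with finitely many components. On $U$, the function $g|_X$ is $C^2$, and its gradient is the projection of $\xi$ onto $X$.

Its Hessian cannot vanish throughout $U$. Otherwise the gradient would take finitely many values there, and $g|_X$ would be polyhedral. Choose $v_0\in U\setminus\{0\}$ and $d\in X$ such that the Hessian $H$ at $v_0$ satisfies $\langle Hd,d\rangle>0$.

Put $v_s=v_0+sd$ and $\xi_s=\xi(v_s)$. Then $\|\xi_s-\xi_0\|=O(s)$. Since $\langle\xi_s,v_s\rangle=g(v_s)$,
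$$g(v_0)-\langle\xi_s,v_0\rangle=g(v_0)-g(v_s)+s\langle\xi_s,d\rangle=\tfrac12s^2\langle Hd,d\rangle+o(s^2).$$
The last part of Lemma B.2 gives a fork. ∎

The positive direction does not require an objective function.

**Theorem 3.2.** *Let the spaces be finite-dimensional, and let $\mathcal B$ be maximal monotone and polyhedral. If $Z(y)$ is nonempty for one $y$, then it is nonempty for all $y$. The map $(y,a)\mapsto u^*(y,a)$ is then piecewise affine and globally Lipschitz.*

*Proof.* The graph of $Z$ is a finite union of polyhedra $Q_i$, so its domain is closed. By Lemma A.1 the domain is also open, and hence it is the whole data space. Lemmas A.1 and A.2 show that $u^*$ is continuous.

Fix $i$, and consider the triples $(y,a,u)$ for which $u$ minimizes $\|\cdot-a\|_{\mathcal M}^2$ over the slice $Q_i(y)$. Splitting the KKT conditions according to their active sets, and projecting out the multipliers, shows that these triples form a finite union of polyhedra.

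The slice is a convex subset of $Z(y)$, so the minimizer is unique by (2.1). Each of these polyhedra therefore lies in the graph of an affine function of $(y,a)$.

The point $u^*(y,a)$ is the minimizer over any slice that contains it. Thus $u^*$ is continuous and agrees at each point with one of finitely many affine maps. Such a map is piecewise affine and globally Lipschitz [23, §2.2]. ∎

Theorem 3.2 covers the primal-dual form (2.2) with polyhedral $G$, including the degenerate case $\tau\tau'\|K\|^2=1$. Taking $a\in Z(y)$ also shows that the entire set $Z(y)$ is Lipschitz in the Hausdorff distance.

For regularizers that act separately on two or more channels, both locality and homogeneity can be dropped. The relevant condition is a version for functions of Brown's property (P) [6].

**Proposition 3.3.** *Let $g_0$ be a finite regularizer on $\mathbb R^n$, and let $g(x)=\sum_{i=1}^rg_0(x_i)$ with $r\ge2$. The following are equivalent:*

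*(i) Whenever $g_0$ is affine on $[v-d,v+d]$, the number $\langle\xi,d\rangle$ is the same for all subgradients $\xi$ of $g_0$ at all points near $v$.*

*(ii) For every admissible $A$, every HPPP limit with $\mathcal B=\partial g$ is continuous in $y$.*

*(iii) For every admissible $A$, problem (1.1) has a continuous selection.*

*Proof.* Assume (i), which $g$ inherits from $g_0$. Let $y_k\to y$, $x_k\in S(y_k)$, and $x'\in S(y)$. Every subsequence has a further subsequence along which $x_k\to x\in S(y)$. Then $h=x'-x$ lies in $\ker A$, and $g$ is constant on $[x,x']$.

Fix $\theta\in(0,1)$. For large $k$, the subgradients of $g$ at $x_k+\theta h$ are orthogonal to $h$. Hence $g(x_k+\theta h)\le g(x_k)$, and $x_k+\theta h\in S(y_k)$. Since $\theta$ is arbitrary, $\operatorname{dist}(x',S(y_k))\to0$. Lemma A.2 gives (ii), which implies (iii).

Suppose that (i) fails at $(v,d)$. After passing to a subsequence and possibly changing the sign of $d$, there are $v_k\to v$ and $\xi_k\in\partial g_0(v_k)$ with $\xi_k\to\xi$ and $\langle\xi_k-\xi,d\rangle<0$. The vector $\xi$ is a subgradient at $v$, and therefore along the whole segment.

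Set all channels after the second to zero. Let $h=(d,-d)$, and let $A$ project onto $h^\perp$. This operator is admissible, since otherwise $g_0$ would be constant on all lines parallel to $d$. Apply Lemma B.1 with $e=h/\|h\|$ and
$$x_k^+=(v_k,v-d),\quad\zeta_k^+=(\xi_k,\xi),\qquad x_k^-=(v-d,v_k),\quad\zeta_k^-=(\xi,\xi_k).$$
Its hypotheses hold because $x_k^+-x_k^-\to h$ and $\langle\zeta_k^\pm,h\rangle=\pm\langle\xi_k-\xi,d\rangle$. Thus (iii) fails. ∎

### 3.2. Stability rate

When exact solutions are unstable, one can give up some accuracy. Call a map $y\mapsto u(y)$ *$\varepsilon$-accurate* if
$$\|u(y)-\mathcal T_yu(y)\|_{\mathcal M}\le\varepsilon D(y)\qquad\text{whenever }Z(y)\ne\emptyset.$$
In the next theorem, outputs are measured in $\|\cdot\|_{\mathcal M}$. The point in (i) is Browder's approximant [5], and its Lipschitz bound is the usual Tikhonov estimate in this seminorm.

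**Theorem 3.4.** *Let $0<\varepsilon<1$ and $L_*(\varepsilon)=(1-\varepsilon)/(2\sqrt\varepsilon)$.*

*(i) With $\mu_k\equiv\varepsilon$, iteration (1.3) converges linearly. Its limit is $\varepsilon$-accurate and $L_*(\varepsilon)$-Lipschitz in $y$.*

*(ii) For every $L<L_*(\varepsilon)$, some problem (1.1) has no $\varepsilon$-accurate $L$-Lipschitz map.*

*(iii) With $\mu_k=1/(k+1)$ and $u^0=a$, the iterate $u^k$ is $\frac2{k+1}$-accurate and $\sqrt{k/6}$-Lipschitz in $y$. Asymptotically, this is within a factor $2/\sqrt3$ of $L_*(\frac2{k+1})$.*

*Proof.* Write $\bar u=\mathcal T_yu$, and let $\Delta$ denote the difference between two instances. Since $\mathcal M(u-\bar u)\in\mathcal A_y\bar u$, monotonicity of $\mathcal B$ gives
$$\langle\Delta u-\Delta\bar u,\Delta\bar u\rangle_{\mathcal M}\ge\|A\Delta\bar u\|^2-\langle A\Delta\bar u,\Delta y\rangle\ge-\tfrac14\|\Delta y\|^2.\tag{3.2}$$
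In particular,
$$\|\Delta\bar u\|_{\mathcal M}^2\le\|\Delta u\|_{\mathcal M}^2+\tfrac12\|\Delta y\|^2.\tag{3.3}$$

(i) For fixed $y$, the iteration contracts the seminorm by the factor $1-\varepsilon$. By (2.1), it converges linearly in norm to the unique solution of $u=\varepsilon a+(1-\varepsilon)\bar u$. Substituting $\Delta u=(1-\varepsilon)\Delta\bar u$ in (3.2) gives
$$\|\Delta\bar u\|_{\mathcal M}\le\|\Delta y\|/(2\sqrt\varepsilon),\tag{3.4}$$
which proves the Lipschitz bound.

Next, $u-\bar u=\varepsilon(a-\bar u)$. Comparing with $u^*=u^*(y,a)$ in (3.2) gives $\langle a-\bar u,\bar u-u^*\rangle_{\mathcal M}\ge0$. Hence $\|a-\bar u\|_{\mathcal M}\le D(y)$, which proves the accuracy bound.

(ii) On $\mathbb R$, let $g$ be the indicator function of $[-1,1]$. Take $\mathcal M=1$, $a=0$, and $A=\beta>\sqrt\varepsilon$. For $y=2\beta$, the solution is $1$ and $D(y)=1$.

If $\bar u<1$, then $u-\bar u\le\beta^2(\bar u-2)<-\varepsilon$. Accuracy therefore forces $\bar u=1$ and $u(2\beta)\ge1-\varepsilon$. By symmetry, $u(-2\beta)\le-(1-\varepsilon)$. The Lipschitz constant is at least $(1-\varepsilon)/(2\beta)$, which exceeds $L$ when $\beta$ is close to $\sqrt\varepsilon$.

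(iii) The accuracy bound is (2.3). For $d_k=\|\Delta u^k\|_{\mathcal M}$, inequality (3.3) gives
$$(k+2)^2d_{k+1}^2\le(k+1)^2\big(d_k^2+\tfrac12\|\Delta y\|^2\big).$$
Summing from $d_0=0$, we obtain
$$d_k^2\le\frac{k(2k+1)}{12(k+1)}\|\Delta y\|^2\le\frac k6\|\Delta y\|^2.\qquad∎$$

The example in (ii) changes with $\varepsilon$. A fork forces the same order of growth on one fixed problem.

**Corollary 3.5.** *Fix an admissible $A$ and an open ball of data. Let $L(\varepsilon)$ be the infimum of the Lipschitz constants of maps $R$ with $\operatorname{gap}_y(R(y))\le\varepsilon$ on this ball. As $\varepsilon\downarrow0$:*

*(i) $L(\varepsilon)=O(1)$ if $g$ is polyhedral on a finite-dimensional space;*

*(ii) $L(\varepsilon)=\Theta(\varepsilon^{-1/2})$ if the ball contains a fork.*

*Proof.* Part (i) follows from Theorem 3.2, and the lower bound in (ii) from Lemma 2.2.

For the upper bound, use $\bar u$ from the proof of Theorem 3.4(i), with $\mathcal B=\partial g$ and $\mathcal M=I$. Since $\varepsilon(a-\bar u)\in\partial J_y(\bar u)$,
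$$\operatorname{gap}_y(\bar u)\le\varepsilon\langle a-\bar u,\bar u-u^*\rangle\le\varepsilon D(y)^2/4.$$
The function $D$ is bounded on the ball. Rescale $\varepsilon$ and apply (3.4). ∎

### 3.3. GraRED-HP³

The PnP method GraRED-HP³ of [24] uses (2.2) with $K=I$. For a denoiser $\mathsf D$, it replaces $\partial G^*$ by $\mathcal N=((I-\mathsf D)^{-1}-I)/\tau'$.

**Corollary 3.6.** *Let $\mathsf D:\mathbb R^n\to\mathbb R^n$ be firmly nonexpansive and piecewise affine, for example a firmly nonexpansive ReLU network. Suppose the PnP inclusion has a solution for one datum. Then GraRED-HP³ with $\mu_k=1/(k+1)$ converges for every datum, and its limit is globally Lipschitz in the datum and the anchor.*

*Proof.* The map $I-\mathsf D$ is firmly nonexpansive with full domain, so $\mathcal N$ is maximal monotone. Its graph $\{(z-\mathsf Dz,\mathsf Dz/\tau')\}$ is a finite union of polyhedra. Adding the skew linear part of (2.2) preserves both properties. Theorem 3.2 and the convergence result in section 2.1 now apply. ∎

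The corollary allows data-dependent anchors such as $(A^*y,0)$. It fails for general firmly nonexpansive denoisers: section 4 shows this for the proximal map of isotropic TV.

## 4. Examples

In sections 4.3 and 4.4, images have one channel and $g(x)=\sum_p|\nabla x(p)|$ is isotropic TV. Here $\nabla=(\partial_1,\partial_2)$ consists of periodic forward differences, so
$$\nabla^*q(i,j)=q_1(i-1,j)-q_1(i,j)+q_2(i,j-1)-q_2(i,j).\tag{4.1}$$

### 4.1. A toy example

Consider
$$\min_t\ \sqrt{t^2+\alpha^2}+\sqrt{(1-t)^2+\beta^2}.$$
At $\alpha=\beta=0$, every $t\in[0,1]$ is optimal. Otherwise the minimizer is unique and equals $|\alpha|/(|\alpha|+|\beta|)$. An arbitrarily small perturbation thus overrides any rule for breaking the tie. It does so through terms of order $\alpha^2$ and $\beta^2$, which explains the exponent in Definition 2.1.

### 4.2. An infinite-dimensional example

Let $\varphi$ be any norm on $\mathbb R^2$, with dual norm $\gamma$. On $L^2(\mathbb R^2)$, define
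$$g(x)=\sup\Big\{\int x\operatorname{div}q:\ q\in C_c^1(\mathbb R^2;\mathbb R^2),\ \gamma(q)\le1\Big\}.$$

**Proposition 4.1.** *For every $\varphi$, including $\ell_1$, there is an admissible orthogonal projection $A$ with one-dimensional kernel for which (1.1) has a fork.*

*Proof.* Let $W=\{\gamma\le1\}$. Define $q(p)=p$ on $W$, and $q(p)=(2/\gamma(p)-1)_+\,p$ elsewhere. This field is Lipschitz and compactly supported, with $\gamma(q)\le1$. Its divergence is $2$ on $W$, is $2/\gamma-2$ where $1<\gamma<2$, and vanishes where $\gamma>2$.

For $0\le s\le\frac12$, put
$$\theta=1-s^2,\qquad v_s=\mathbf 1_{\theta W},\qquad q_s=q(\cdot/\theta),\qquad\xi_s=\operatorname{div}q_s.$$
Mollification shows that $\xi_s\in\partial g(0)$. The outer normal $\nu$ of $W$ satisfies $\varphi(\nu)=p\cdot\nu$ almost everywhere on $\partial W$. The divergence theorem then gives $g(v_s)=2\theta|W|=\langle\xi_s,v_s\rangle$, so $\xi_s\in\partial g(v_s)$.

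Let a prime denote translation by a vector of $\gamma$-length $5$. The fields $q_s$ and $q_t'$ have disjoint supports, which gives condition (b) of Lemma B.2.

On $\partial W$ we have $q_s(p)=(2-1/\theta)p$. Hence
$$g(v_0)-\langle\xi_s,v_0\rangle=2|W|(1/\theta-1)\ge2|W|s^2.$$
The functions $v_s-v_0$ and $\xi_s-\xi_0$ are uniformly bounded and supported in $2W$. Outside two annuli of area $O(s^2)$, they are $O(s^2)$. Their $L^2$ norms are therefore $O(s)$, and Lemma B.2 applies. ∎

### 4.3. Image deblurring

**Theorem 4.2.** *Let $A$ be the periodic $m\times m$ uniform blur on $\mathbb Z_N^2$, with $N\ge4m$. Isotropic TV deblurring has a continuous selection if and only if $A$ is invertible, that is, $\gcd(m,N)=1$. Otherwise it has a fork.*

*Proof.* The operator $A$ is admissible because it preserves constants. Let $r=\gcd(m,N)$. The kernel of the one-dimensional blur consists of the $r$-periodic vectors with mean zero. If $r=1$, then $J_y$ is strongly convex and its minimizer is Lipschitz in $y$.

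Assume $r\ge2$. Then $\operatorname{ran}A^*=V\otimes V$, where $V$ is the shift-invariant space of vectors whose sums over the residue classes modulo $r$ are all equal. Write $e_i$ for the standard basis vectors.

*The datum.* Put $\sigma_i=1$ for $0\le i<2r$, and $\sigma_i=-1$ for $2r\le i<N$. Define $t(x)(i,j)=\sigma_i\partial_1x(i,j)$. Choose an image $x_0$, depending only on $i$, with $t(x_0)=N-2r$ on the first range and $t(x_0)=2r$ on the second. In particular, $t(x_0)\ge4$.

Since $\nabla^*(\sigma,0)=2(e_{2r}-e_0)\otimes\mathbf 1$ lies in $V\otimes V$, it equals $A^*\xi_0$ for some $\xi_0$. Set $y_0=Ax_0+\xi_0$. For any $\eta$, the function $J_{y_0+s\eta}$ differs by a constant from
$$E_s(x)=\tfrac12\|A(x-x_0)-s\eta\|^2+\sum\big(|\nabla x|-t(x)\big).$$
Thus $S(y_0)$ is the zero set of $E_0$. For $x\in S(y_0)$, the difference $x-x_0$ depends only on $i$ and is $r$-periodic.

*The perturbations.* Let $h(i,j)=\mathbf 1_{\{i\equiv1\ (\mathrm{mod}\ r)\}}-1/r$ and $x^\pm=x_0\pm h$. Then $t(x^\pm)\ge3$ and $x^\pm\in S(y_0)$. Define
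$$f^+=(e_0-e_r)\otimes(e_0-e_r),\qquad f^-=(e_{2r}-e_{3r})\otimes(e_0-e_r),$$
and $\ell^\pm(x)=\frac12\sum(f^\pm)^2t(x)$. Periodicity gives
$$\ell^\pm(x)-\ell^\pm(x_0)=\pm2\,\partial_1(x-x_0)(0,0)\qquad\text{for }x\in S(y_0).\tag{4.2}$$
In particular, $\ell^\pm(x^\pm)=\ell^\pm(x_0)+2$.

Fix a sign, and omit it from $f$ and $\ell$. Since $\partial_2^*f\in V\otimes V$, we can write $\partial_2^*f=A^*\xi$. Every row of $t(x^\pm)f$ sums to zero, so there is an image $d$ with $\partial_2d=t(x^\pm)f$. Take $\eta=\eta^\pm=Ad+\xi$. Then $\langle\xi,Ad\rangle=2\ell(x^\pm)$, and Taylor expansion gives
$$E_s(x^\pm+sd)=s^2\big(\tfrac12\|\xi\|^2+\ell(x^\pm)\big)+O(s^3).\tag{4.3}$$

*The lower bound.* For $0<s\le1$, the Cauchy–Schwarz inequality gives
$$|\nabla x|\ge\sqrt{1-s^2f^2}\;t(x)+sf\,\partial_2x.$$
Also $\sum f\,\partial_2x=\langle\xi,A(x-x_0)\rangle$. Completing the square in $A(x-x_0)$, we obtain, uniformly on bounded sets,
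$$E_s(x)\ge s^2\big(\tfrac12\|\xi\|^2+2\ell(x^\pm)-\ell(x)\big)-O(s^4).$$
Subtracting (4.3) yields
$$\operatorname{gap}_{y_0+s\eta^\pm}(x)\ge s^2\big(\ell^\pm(x^\pm)-\ell^\pm(x)\big)-O(s^3).$$

Images with gap at most $s^2/2$ are uniformly bounded. For small $s$, they therefore satisfy $\ell^\pm(x)\ge\ell^\pm(x_0)+1$. Their cluster points as $s\downarrow0$ lie in $S(y_0)$. By (4.2) and compactness, all such images satisfy $\pm\partial_1(x-x_0)(0,0)\ge\frac14$ when $s$ is small. Hence $y_0$ is a fork. ∎

### 4.4. Image inpainting

Here $A$ is the orthogonal projection onto the observed pixels. The saddle pattern below is inspired by Brothers' example for the continuous least gradient problem; see [17].

**Theorem 4.3.** *Let $N\ge7$. Suppose that, in some $7\times7$ window, exactly the central $3\times3$ block is missing. Then isotropic TV inpainting has a fork, whatever the mask is elsewhere.*

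*In particular, suppose pixels are missing independently with a fixed probability in $(0,1)$. Then there is a fork with probability at least $1-e^{-cN^2}$, for some $c>0$.*

*Proof.* Let the window be $\{-2,\dots,4\}^2$ and the hole $H=\{0,1,2\}^2$. For $|t|<1$, prescribe $x_t$ on rows and columns $-1,\dots,3$ by
$$\begin{pmatrix}0&-1&-1&-1&-1\\1&t&t&t&1\\1&t&t&t&-1\\1&t&t&1+2t&3\\1&-1&-1&3&0\end{pmatrix}.$$
Set all other observed pixels to zero.

Fifteen terms of TV involve $H$, and we first define a field $q$ at those terms. Put $q(-1,j)=(1,0)$ and $q(i,-1)=(0,-1)$ for $0\le i,j\le2$. With $\kappa=1/\sqrt2$, put
$$q|_H=\begin{pmatrix}(\frac12,-\frac12)&(\frac12,0)&(0,1)\\(0,-\frac12)&(0,0)&(\kappa,-\kappa)\\(-1,0)&(-\kappa,\kappa)&(\kappa,\kappa)\end{pmatrix}.$$
On $\{0,1\}^2$ we have $\nabla x_t=0$ and $|q|<1$. At the other eleven terms, $q=\nabla x_t/|\nabla x_t|$. Substitution in (4.1) gives $\nabla^*q=0$ on $H$.

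No term involves both $H$ and another missing pixel. Choose the other missing values to minimize the sum of the remaining terms. Their optimality condition extends $q$ so that $q(p)\in\partial|\cdot|(\nabla x_t(p))$ everywhere and $\nabla^*q=0$ at every missing pixel. These choices do not depend on $t$. Set $y_0=A(x_0+\nabla^*q)$.

For small $s>0$, let $\rho_s=1-(1+4s^2/9)^{-1/2}$, so that $\rho_s\sim2s^2/9$. Let $e$ be the unit image at pixel $(1,1)$.

*First perturbation.* Obtain $x_s^+$ from $x_{1/2}$ by adding $s$ at pixel $(-1,3)$. Only the gradients at $(-1,3)$, $(-2,3)$, and $(-1,2)$ change. All three are nonzero at $s=0$, so updating $q$ to the new unit directions changes it by $O(s)$.

The first two terms involve only observed pixels. The third gradient is $(\frac32,s)$, so its update changes $\nabla^*q(0,2)$ by $-\rho_s$. Now add $(-\rho_s,\rho_s)$ to $q(0,1)$, which stays in the unit disk. The resulting field $q_s^+$ satisfies
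$$\nabla^*q_s^+\in\partial g(x_s^+),\qquad(I-A)\nabla^*q_s^+=-\rho_se.$$

*Second perturbation.* Obtain $x_s^-$ from $x_{-1/2}$ by adding $s$ at pixel $(3,-1)$. Update $q$ at $(3,-1)$, $(3,-2)$, and $(2,-1)$, where the gradients are again nonzero.

Only the last term involves a missing pixel. Its gradient is $(s,-\frac32)$, so $\nabla^*q(2,0)$ changes by $+\rho_s$. Adding $(-\rho_s,\rho_s)$ to $q(1,0)$ gives a field $q_s^-$ with
$$\nabla^*q_s^-\in\partial g(x_s^-),\qquad(I-A)\nabla^*q_s^-=+\rho_se.$$

Finally, $\langle e,x_s^+-x_s^-\rangle=1$ and $A(x_s^\pm+\nabla^*q_s^\pm)=y_0+O(s)$. Lemma B.1 shows that $y_0$ is a fork.

A random mask has $\lfloor N/7\rfloor^2$ disjoint windows. Each shows the required pattern independently with a fixed positive probability, which proves the last assertion. ∎

**Remark.** The constant $c$ obtained for random masks is very small, so that assertion is only of asymptotic interest. Both theorems exhibit particular data at which stability fails. They do not claim that typical data are unstable.

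## 5. Conclusions

Selecting a unique solution does not by itself make restoration stable. Among local seminorms, stability for all forward operators is equivalent to polyhedrality, and HPPP achieves it whenever that condition holds. The same guarantee covers firmly nonexpansive ReLU denoisers. For isotropic TV on the problems of section 4, every method accurate to $\varepsilon$ has Lipschitz constant of order at least $\varepsilon^{-1/2}$, and anchoring matches this order.

Theorem 3.2 gives no useful numerical bound on the Lipschitz constant. Bounding it in terms of the network and the forward operator remains open.

## Appendix A. Continuity of the $\mathcal M$-projection

In this appendix the spaces are finite-dimensional. The first lemma applies a regularization argument in the style of Brezis and Haraux [4] to a tangent cone of the graph.

**Lemma A.1.** *Let $\mathcal B$ be maximal monotone and polyhedral, and let $u_0\in Z(y_0)$. There is a constant $C$ such that $\operatorname{dist}(u_0,Z(y))\le C\|y-y_0\|$ for all $y$ near $y_0$.*

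*Proof.* Near the origin, the set $\mathcal G=\operatorname{gph}\mathcal A_0-(u_0,A^*y_0)$ coincides with a finite union $\mathcal K$ of polyhedral cones. Monotonicity of $\mathcal B$ and scaling give
$$\langle z,v\rangle\ge\|Av\|^2\qquad\text{for }(v,z)\in\mathcal K.$$

Fix $\eta$ and $\alpha>0$. The map $(\alpha I+\mathcal A_0)^{-1}$ is everywhere defined and Lipschitz. For small $s>0$, there is therefore a pair $(v,z)\in\mathcal G$ of size $O(s)$ with $\alpha v+z=sA^*\eta$. Dividing by $s$ gives $(v_\alpha,z_\alpha)\in\mathcal K$ with $\alpha v_\alpha+z_\alpha=A^*\eta$. Hence
$$\alpha\|v_\alpha\|^2\le\langle\eta,Av_\alpha\rangle-\|Av_\alpha\|^2\le\tfrac14\|\eta\|^2.$$
It follows that $\alpha v_\alpha\to0$ and $z_\alpha\to A^*\eta$ as $\alpha\downarrow0$.

The projection of $\mathcal K$ onto its second factor is a finite union of polyhedral cones, so it is closed. Thus $(v,A^*\eta)\in\mathcal K$ for some $v$.

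Hoffman's theorem [13] bounds the distance to the solution set of a consistent linear system by a multiple of its violation, with a constant depending only on the matrix. Applying it at $v=0$ to each cone of $\mathcal K$, we can choose $\|v\|\le C\|\eta\|$, with $C$ independent of $\eta$. For small $\eta=y-y_0$, this pair lies in $\mathcal G$, so $u_0+v\in Z(y)$. ∎

**Lemma A.2.** *Suppose that every $Z(y)$ is nonempty, and that $\operatorname{dist}(u,Z(y_k))\to0$ whenever $y_k\to y$ and $u\in Z(y)$. Then $u^*$ is continuous.*

*Proof.* Let $(y_k,a_k)\to(y,a)$ and $u_k=u^*(y_k,a_k)$. Choose $v_k\in Z(y_k)$ with $v_k\to u^*(y,a)$. Then $\|u_k-a_k\|_{\mathcal M}\le\|v_k-a_k\|_{\mathcal M}$, so $(u_k)$ is bounded by (2.1).

Every cluster point lies in $Z(y)$, because the graph of $\mathcal B$ is closed. It also minimizes $\|\cdot-a\|_{\mathcal M}$ there, and so equals $u^*(y,a)$. ∎

## Appendix B. Certificates of instability

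Below, $s$ ranges over a set of positive numbers accumulating at zero.

**Lemma B.1.** *Let $A$ be an admissible orthogonal projection, and let $e\in\ker A$ be a unit vector. Suppose that $\zeta_s^\pm\in\partial g(x_s^\pm)$ and $\rho_s>0$ satisfy*
$$(I-A)\zeta_s^\pm=\mp\rho_se,\qquad y_s^\pm:=A(x_s^\pm+\zeta_s^\pm)\to y_0,\qquad\liminf_{s\to0}\langle e,x_s^+-x_s^-\rangle>0.$$
*Then no selection is continuous at $y_0$. If, moreover, $s$ ranges over an interval $(0,s_0]$, $\|y_s^\pm-y_0\|=O(s)$, and $\rho_s\ge cs^2$ for some $c>0$, then $y_0$ is a fork.*

*Proof.* The vector $Ax_s^\pm-y_s^\pm+\zeta_s^\pm=\mp\rho_se$ is a subgradient of $J_{y_s^\pm}$ at $x_s^\pm$. Hence
$$\operatorname{gap}_{y_s^\pm}(x)\ge\pm\rho_s\langle e,x_s^\pm-x\rangle.$$
Choose $b>0$ with $\langle e,x_s^+-x_s^-\rangle\ge3b$ for small $s$. Any images $x^\pm$ whose respective gaps are at most $b\rho_s$ then satisfy $\langle e,x^+-x^-\rangle\ge b$. This proves the first assertion. For the second, take $s$ to be a small fixed multiple of $\delta$. ∎

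**Lemma B.2.** *Let $g$ be a lower semicontinuous seminorm, possibly taking the value $+\infty$. Let a prime denote a linear isometry that preserves $g$. Suppose that pairs $(v_s,\xi_s)$, including one for $s=0$, satisfy:*

*(a) $\xi_s\in\partial g(v_s)$.*

*(b) For all $s,t$, we have $\xi_s+\xi_t'\in\partial g(0)$ and $\langle\xi_s,v_t'\rangle=\langle\xi_s',v_t\rangle=0$.*

*(c) $g(v_0)>0$, $\ \omega_s:=\|v_s-v_0\|+\|\xi_s-\xi_0\|\to0$, and $\rho_s:=g(v_0)-\langle\xi_s,v_0\rangle>0$ for $s>0$.*

*Let $A$ project onto the orthogonal complement of $h=v_0-v_0'$. Then $A$ is admissible, and (1.1) has no continuous selection. If $\omega_s=O(s)$ and $\rho_s\ge cs^2$ on an interval $(0,s_0]$, with $c>0$, then (1.1) has a fork.*

*Proof.* We have $g(x)\ge|\langle\xi_0,x\rangle|$ and $\langle\xi_0,h\rangle=g(v_0)>0$. Thus $h\ne0$ and $A$ is admissible.

For $\alpha,\beta>0$, conditions (a) and (b) give
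$$\langle\xi_s+\xi_t',\alpha v_s+\beta v_t'\rangle=\alpha g(v_s)+\beta g(v_t')\ge g(\alpha v_s+\beta v_t').$$
Since $\xi_s+\xi_t'\in\partial g(0)$, it follows that $\xi_s+\xi_t'\in\partial g(\alpha v_s+\beta v_t')$. Take
$$x_s^+=\tfrac32v_s+\tfrac12v_0',\quad\zeta_s^+=\xi_s+\xi_0',\qquad x_s^-=\tfrac12v_0+\tfrac32v_s',\quad\zeta_s^-=\xi_0+\xi_s'.$$
Then $\langle\zeta_s^\pm,h\rangle=\mp\rho_s$ and $x_s^+-x_s^-\to h$. Because $Ah=0$, both data $A(x_s^\pm+\zeta_s^\pm)$ lie within $\frac32\omega_s$ of
$$y_0=A(v_0+v_0'+\xi_0+\xi_0').$$
Apply Lemma B.1 with $e=h/\|h\|$ and with $\rho_s/\|h\|$ in place of $\rho_s$. ∎
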